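# Label Smoothing with Normalized Features: The Temperature Bound for a Benign Landscape Is Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaras, Wang, Zhu, Balzano and Qu showed that cross-entropy with unit-norm features and classifiers has a benign landscape, provided that the feature dimension $d$ exceeds the number of classes $K$ and the temperature parameter $\tau$ is at most about $2d$. They conjectured that the bound on $\tau$ can be dropped, and they left label smoothing open. We show that with label smoothing a bound of this order is necessary. For every $K\ge6$, every $d>K$ and every $\tau\ge C_Kd$, there are balanced problems with spurious local minimizers whose classifier has rank three. With class imbalance, the same happens in every dimension $d>K$ at $K=10$, $\tau=5$ and smoothing parameter $0.1$. We also prove a sufficient condition for a benign landscape that matches these examples: for fixed $K\ge6$ and large $\tau$, the dimension needed to exclude spurious minimizers at imbalance ratio $R$ is $\Theta(\tau R)$. With weight decay in place of normalization, $d>K$ is known to suffice for the same loss.

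## 1 Introduction

Late in the training of a deep classifier, the last layer often exhibits *neural collapse* ($\mathcal{NC}$) [1]:

- **(NC1)** All features of a class coincide.
- **(NC2)** The class means form a regular simplex, also called a simplex equiangular tight frame (ETF).
- **(NC3)** Each classifier is aligned with its class mean.

A standard explanation uses the *unconstrained feature model* (UFM) [2, 3], in which the features are free variables. One identifies the global minimizers and then shows that the landscape is *benign*, meaning that every other critical point has a direction of negative curvature. Yaras et al. [4] did this for cross-entropy (CE) with normalized features and classifiers. Their landscape theorem assumes balanced classes and

$$d>K,\qquad \tau<\frac{2(d-2)}{1+(K\bmod 2)/K}.\tag{1}$$

**Motivations & contributions.** The second condition in (1) has no counterpart in the theory with weight decay. It is used in [4] to find a direction in feature space along which the features are small. The authors regard it as technical, and they expect benign landscapes for many other losses. For label smoothing [5], they observe that $\mathcal{NC}$ is not optimal at large $\tau$, and they ask for the global solutions and a landscape analysis [4, Section 4.6]. We obtain the following results.

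- *Spurious minimizers in every dimension $d>K$.* With smoothed labels, the features of one class can spread over all unused directions and hold the classifier at rank three. For balanced classes and suitable smoothing, this happens once $\tau\ge C_Kd$ (Theorem 3.2).
- *A matching guarantee.* We give an explicit condition for a benign landscape that holds for arbitrary class sizes (Theorem 3.3). For fixed $K$, it has the optimal order in the temperature and the imbalance (Corollary 3.4).

**Prior arts and related works.** With weight decay, the UFM is benign for $d>K$ under CE [3], and under every smooth convex loss, including label smoothing [6, Theorem 2 and Corollary 1]. Gu and Shen [7] extend this to $d=K$ for CE and squared error. Guo et al. [8] study the minimizers and their conditioning for penalized label smoothing. On the sphere, later works describe global minimizers for many classes [9, 10] and for other losses [11, 12]. To our knowledge, no spurious local minimizer with $d>K$ was known in the normalized UFM for a standard convex loss.

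For specially designed linear costs, Burer–Monteiro problems over spheres can have spurious minimizers at high rank [13]. Here the loss is prescribed and only its hyperparameters are chosen. Our proofs borrow two ideas: the dual certificate for low-rank factorizations [14], and the splitting of a Hessian into stiffness and stress from rigidity theory [15].

**Notation.** We write $[K]=\{1,\dots,K\}$, $e_k$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For a probability vector $p$, let $\operatorname{Var}_p(u)=\sum_lp_lu_l^2-(p^\top u)^2$. The oblique manifold $\mathcal{OB}(d,K)$ consists of the $d\times K$ matrices with unit columns.

## 2 Nonconvex Formulation with Smoothed Labels

### 2.1 Basics of Label Smoothing

There are $N$ samples, and sample $i$ belongs to class $k(i)\in[K]$. Class $k$ has $n_k\ge1$ samples, and $n_{\min}=\min_kn_k$. For a smoothing parameter $\alpha\in[0,1)$, put

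$$\varepsilon=\frac\alpha K,\qquad y_k=(1-\alpha)e_k+\varepsilon\mathbf 1,\qquad \gamma=\log\frac{1-\alpha+\varepsilon}{\varepsilon},$$

with $\gamma=\infty$ when $\alpha=0$. The loss of a logit vector $\zeta$ is

$$\mathcal L(\zeta,y_k)=\log\sum_le^{\zeta_l}-y_k^\top\zeta .$$

It is convex in $\zeta$. For $\alpha>0$, its minimum is the entropy $E_\alpha$ of $y_k$, attained exactly when $\zeta\in\gamma e_k+\mathbb R\mathbf 1$. Thus $\gamma$ is the target gap between the correct logit and the others.

### 2.2 Riemannian Optimization over the Product of Spheres

We study the label smoothing problem of [4], allowing arbitrary class sizes:

$$\min_{W\in\mathcal{OB}(d,K),\ H\in\mathcal{OB}(d,N)}\ f(W,H):=\frac1N\sum_{i=1}^N\mathcal L(\tau W^\top h_i,\,y_{k(i)}).\tag{2}$$

**Riemannian derivatives.** Let $p_i$ be the softmax of $\tau W^\top h_i$, and let $g_i=p_i-y_{k(i)}$, so that $\mathbf 1^\top g_i=0$. A point is critical if and only if there are multipliers with

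$$Wg_i=-\lambda_ih_i,\qquad \sum_ig_{ik}h_i=-\mu_kw_k.\tag{3}$$

Taking inner products with $h_i$ and $w_k$ shows that $\sum_i\lambda_i=\sum_k\mu_k=:\Lambda$.

A tangent direction $\Delta=(\Delta_W,\Delta_H)$ has columns $x_k\perp w_k$ and $z_i\perp h_i$. By [4, Section 2.2], $N/\tau$ times the Riemannian Hessian at a critical point is

$$\mathcal H(\Delta)=\tau\sum_i\operatorname{Var}_{p_i}(\Delta_W^\top h_i+W^\top z_i)+2\sum_iz_i^\top\Delta_Wg_i+\sum_i\lambda_i\|z_i\|^2+\sum_k\mu_k\|x_k\|^2.\tag{4}$$

## 3 Main Theoretical Analysis

### 3.1 Global Optimality Condition

**Theorem 3.1 (Global Optimality Condition).** *Let $d>K$ and $\tau_c=(K-1)\gamma/K$.*

1. *If $\tau\le\tau_c$ and the classes are balanced, the global minimizers of (2) are exactly the $\mathcal{NC}$ solutions: $h_i=w_{k(i)}$ for all $i$, and $w_k^\top w_l=-1/(K-1)$ for $k\ne l$.*
2. *If $\tau\ge\tau_c$, then $\min f=E_\alpha$ for all class sizes. The global minimizers are exactly the points with $p_i=y_{k(i)}$ for all $i$, and they satisfy $\operatorname{rank}W\ge K-1$.*

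The proof, in Appendix B, uses the Jensen argument familiar from [3, 4, 6]. This theorem serves as the benchmark for the landscape results below.

### 3.2 Global Landscape Analysis

Our main result is the following.

**Theorem 3.2 (Spurious Local Minimizers).** *Let $d>K\ge6$ and $\omega=2\pi/(K-1)$. Suppose that $n_1=\dots=n_{K-1}=n$ and $n_K=Rn\ge2(d-3)$. There are constants $C_K$, depending only on $K$, and $C$, absolute, such that (2) has a non-global local minimizer in each of the following cases.*

1. *$\tau\ge C_K$, $\ \tau R\ge C_Kd$, and*
$$0.97\le\frac{\gamma}{\tau(1-\cos\omega)}\le0.99.$$
2. *$K=10$, $\alpha=0.1$, $\tau=5$, and $R\ge Cd$.*

*The local minimizer has $\operatorname{rank}W=3$. Riemannian gradient flow started anywhere in a neighborhood of it converges to a point with the same loss. In case 1 with balanced classes, that loss is at least*
$$\frac{K-1}{K(1-\cos\omega)}\,\min f .$$

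The last factor exceeds $1$ and grows like $K^2/(2\pi^2)$.

The proof is in Appendix C. The classifiers form a pyramid in $\mathbb R^3$, with $K-1$ of them on a regular polygon and the last at the apex. The samples of the apex class fit their smoothed label exactly while using only part of their norm. Normalization forces the remainder into the other $d-3$ directions, where we spread it evenly.

The polygon classes would gain by moving into one of these directions. Such a move also disturbs the logits of the apex class. The gain is of order $\tau$, and the cost, on the same scale, is of order $\tau^2R/d$. This resembles the competition that produces (1). The next theorem, proved in Appendix D, shows that the order cannot be improved.

**Theorem 3.3 (Benign Landscape).** *Let $d>K$, and let the class sizes be arbitrary. Suppose that*

$$\tau\le\frac\gamma2\qquad\text{or}\qquad(1+\gamma)\frac{N}{n_{\min}}\le2(d-K+2).\tag{5}$$

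*Then every critical point of (2) is either a global minimizer or has a direction of negative curvature.*

Let $d_*(\tau,R)$ be the least integer $d_0>K$ such that (2) is benign for all $d\ge d_0$, all $\alpha$, and all class sizes with $\max_kn_k\le Rn_{\min}$.

**Corollary 3.4 (Critical Dimension).** *For $K\ge6$, $\tau\ge C_K$ and every integer $R\ge1$,*

$$\frac{\tau R}{C_K}\le d_*(\tau,R)\le K+KR\Big(\tau+\frac12\Big).$$

*Proof.* The lower bound follows from case 1 of Theorem 3.2. For the upper bound, note that $N/n_{\min}\le KR$, and that $\gamma<2\tau$ whenever the first condition in (5) fails. ∎

We make three remarks.

- *The temperature condition of [4].* For one-hot labels we have $\gamma=\infty$, so Theorem 3.3 needs no bound on $\tau$, as conjectured in [4]. A theorem that also covers all small $\alpha>0$ must assume $\tau=O(d)$, even for balanced classes.
- *Normalization versus weight decay.* At a critical point with weight decay, the features lie in the span of the classifiers. On the sphere they need not. Our examples use this difference, and they show that the convex-loss theorem of [6] has no normalized analogue.
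- *Common parameter values.* Case 2 of Theorem 3.2 uses the smoothing parameter tested in [4] and the temperature that performs best in its experiments. For balanced data with $\alpha=0.1$, Theorem 3.3 covers every $\tau$ when $K=10$ and $d\ge36$, or when $K=100$ and $d\ge489$. Both include $d=512$.

## 4 Conclusion & Discussion

For normalized label smoothing, no dimension that depends only on $K$ guarantees a benign landscape. For fixed $K\ge6$, the required dimension grows linearly in the temperature and the imbalance ratio.

**Scope of the examples.** The examples are worst-case constructions. In the balanced ones, $\alpha$ is exponentially small in $d$. Theorem 3.3 shows that this is unavoidable for fixed $K$, and that an imbalance of order $d$ is unavoidable for fixed $K$ and $\alpha$. We prove that the basins of attraction contain open sets, but we do not estimate their volume.

**Open questions.** We do not determine the optimal dependence on $K$, or what happens for $K\le5$ outside (5). The constants in Theorem 3.2 are not optimized, and it remains open whether (1) itself suffices for balanced label smoothing.

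# Appendix

**Organization of the appendices.** Appendix A records two standard facts. Appendices B, C and D prove Theorems 3.1, 3.2 and 3.3. Auxiliary notation is local to each appendix.

## A Preliminaries

**Lemma A.1 (Finsler).** *Let $Q$ and $Q'\succeq0$ be quadratic forms on a finite-dimensional space. If $Q$ is positive definite on $\ker Q'$, then $Q+\Gamma Q'\succ0$ for all large $\Gamma$.*

*Proof.* On the compact set of unit vectors with $Q\le0$, the form $Q'$ is bounded away from zero. ∎

**Lemma A.2 (Morse–Bott minima).** *Let $\mathcal M$ be a smooth submanifold consisting of critical points of $f$. Suppose that the Hessian at $X\in\mathcal M$ is positive semidefinite, with kernel contained in $T_X\mathcal M$. Then $X$ is a local minimizer, and gradient flow started near $X$ converges to a point of value $f(X)$.*

*Proof.* Near $X$, the function $f$ is constant on $\mathcal M$, and its Hessian is positive definite in the normal directions. Taylor's formula in a tubular neighborhood gives $0\le f-f(X)\le M\|\operatorname{grad}f\|^2$ for some $M$. While a trajectory stays in this neighborhood, $f-f(X)$ decays exponentially, and its length is at most $2\sqrt{M(f_{\rm initial}-f(X))}$. So a trajectory that starts close enough to $X$ stays in the neighborhood and converges. ∎

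## B Proof of Theorem 3.1

Let $\bar w$ be the mean classifier. The correct logit of sample $i$ exceeds the average of its other logits by
$$t_i=\frac{\tau K}{K-1}(w_{k(i)}-\bar w)^\top h_i .$$
By Jensen's inequality, its loss is at least $\Phi(t_i)$, where

$$\Phi(t)=\log\big(1+(K-1)e^{-t}\big)+(K-1)\varepsilon t.$$

Equality holds exactly when the other logits agree. The function $\Phi$ is convex, and it is strictly decreasing for $t\le\gamma$.

For balanced classes, Cauchy–Schwarz bounds the mean of the $t_i$ by $\frac{\tau K}{K-1}\sqrt{1-\|\bar w\|^2}$. If $\tau\le\tau_c$, it follows that $f\ge\Phi\big(\frac{\tau K}{K-1}\big)$. Equality holds if and only if $\bar w=0$, $h_i=w_{k(i)}$, and $w_k^\top w_l$ is independent of $l\ne k$. These conditions describe the $\mathcal{NC}$ solutions.

If $\tau\ge\tau_c$, take a simplex ETF $W$, a unit vector $\xi$ orthogonal to its columns, and
$$h_i=(\tau_c/\tau)\,w_{k(i)}+\sqrt{1-\tau_c^2/\tau^2}\;\xi .$$
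Every sample then attains its minimum loss $E_\alpha$, so the same holds at every global minimizer. At such a point each $e_k$ lies in $\operatorname{range}(W^\top)+\mathbb R\mathbf 1$, which gives $\operatorname{rank}W\ge K-1$. ∎

## C Proof of Theorem 3.2

### C.1 A Family of Critical Points

Let $m=K-1\ge5$ and $\theta_l=l\omega$, with indices taken modulo $m$. We call classes $1,\dots,m$ the *base* and class $K$ the *apex*. Inside $\mathbb R^3\subset\mathbb R^d$, let
$$v_l=(\cos\theta_l,\sin\theta_l,0),\qquad v_l^\perp=(-\sin\theta_l,\cos\theta_l,0).$$
Given $\tau>0$ and $b\in(0,1)$, set

$$a=\sqrt{1-b^2},\qquad\beta=\sqrt{1+b^2},\qquad\rho=a\beta,\qquad t=b/\beta,\qquad s=\tau\rho a.$$

The classifiers, and the common feature $h_j$ of base class $j$, are the unit vectors

$$w_l=\rho v_l-b^2e_3,\qquad w_K=e_3,\qquad h_j=av_j+be_3\qquad(j,l\in[m]).\tag{6}$$

Let $Z=\sum_{l\in[m]}e^{s\cos\theta_l}$ and $q_l=e^{s\cos\theta_l}/Z$. Below, $\mathbb E$ and $\operatorname{Var}$ without subscripts refer to a random angle $\theta$ that equals $\theta_l$ with probability $q_l$. Put $\hat q=\mathbb E\cos\theta>0$.

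A sample of base class $j$ assigns probability $p_*$ to the apex and probability $(1-p_*)q_{l-j}$ to base class $l$, where $p_*/(1-p_*)=e^{\tau b\beta^2}/Z$. We now *define* the smoothing parameter in terms of $(\tau,b)$ by

$$\kappa=\frac{(1-p_*)(1-\hat q)-mp_*}{1+Kt},\qquad\varepsilon=p_*+t\kappa,\qquad\alpha=K\varepsilon.\tag{7}$$

Then $1-\alpha=\kappa+(1-p_*)\hat q$, so $\kappa>0$ implies $\alpha\in(0,1)$. Call $(\tau,b)$ *admissible* if $\kappa>0$ and $c:=\gamma/(\tau\beta^2)<1$. In that case, give the apex samples the features

$$ce_3+\sqrt{1-c^2}\,\xi_i,\qquad\|\xi_i\|=1,\quad\xi_i\perp\mathbb R^3.\tag{8}$$

Let $P_0$ be the orthogonal projector in $\mathbb R^m$ whose kernel is spanned by $\mathbf 1$, $(\cos\theta_l)_l$ and $(\sin\theta_l)_l$. Define the symmetric circulant matrix

$$B_{jl}=q_{l-j}-\hat q\,1_{j=l}-(1-\hat q)/m .$$

It annihilates these three vectors, so $B=P_0BP_0$.

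**Lemma C.1.** *For admissible $(\tau,b)$ and any choice of the $\xi_i$, the point given by (6) and (8) is critical. Its multipliers are $\lambda=\kappa\beta$ on base samples, $\lambda=0$ on apex samples, $\mu_l=n\kappa/\beta$ for $l\in[m]$, and $\mu_K=nm\kappa b^2/\beta$.*

*Proof.* An apex sample has equal base logits and logit gap $\tau c\beta^2=\gamma$, so its $g_i$ vanishes. For base class $j$, (7) gives

$$g_{jl}=(1-p_*)B_{jl}-\kappa1_{j=l}+\kappa(1+t)/m,\qquad g_{jK}=-t\kappa.\tag{9}$$

Therefore

$$Wg_j=-\kappa\rho v_j-t\kappa\beta^2e_3=-\kappa\beta h_j,$$

$$\sum_{j\in[m]}g_{jl}h_j=-\kappa av_l+t\kappa be_3=-\frac\kappa\beta w_l,\qquad \sum_{j\in[m]}g_{jK}h_j=-mt\kappa b\,w_K .$$

These are the equations (3). ∎

### C.2 Reduction to Three Dimensions

Split the base samples into $n$ batches, each containing one sample of every base class. A perturbation of the classifiers and of one batch is a tuple $(x_1,\dots,x_K,z_1,\dots,z_m)$. Let $\bar x$ and $\bar z$ denote averages over $[m]$.

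By (9) and Lemma C.1, the last three terms of (4) equal the sum over batches of

$$\Omega=\frac\kappa\beta\,\mathcal N+2(1-p_*)\sum_{j,l\in[m]}B_{jl}\,z_j^\top x_l,\tag{10}$$

where

$$\mathcal N=\sum_{j\in[m]}\|(x_j-\bar x)-\beta(z_j-\bar z)\|^2+m\|\bar x+b\bar z\|^2+m\|\bar z-bx_K\|^2 .$$

To check this, expand the squares and use $\beta^2=1+b^2$ and $t=b/\beta$. We will use two properties of $\mathcal N$:

- It vanishes whenever $x_k=Aw_k$ and $z_j=Ah_j$ for a linear map $A$.
- If $\mathcal N=0$, then $x_1,\dots,x_m$ determine $x_K$ and all the $z_j$.

Define two more positive semidefinite forms, the second for each coordinate $\nu\in[d]$:

$$\mathcal V=\sum_{j\in[m]}\operatorname{Var}_{l\sim q_{l-j}}\big(x_l^\top h_j+w_l^\top z_j\big),\qquad\mathcal P_\nu=\big\|P_0\,(e_\nu^\top x_l)_{l\in[m]}\big\|^2 .$$

Let $\mathcal T$ be the space of tangent tuples with entries in $\mathbb R^3$. Let $\mathcal R\subset\mathcal T$ consist of the infinitesimal rotations of $\mathbb R^3$. Adding an element of $\mathcal R$ leaves $\mathcal V$, $\Omega$ and $\mathcal P_3$ unchanged. Hence

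$$Q_{L,\Gamma}=\frac{(1-p_*)L}{\rho a}\,\mathcal V+\Omega+\Gamma\mathcal P_3$$

is a quadratic form on $\mathcal T/\mathcal R$. It is nondecreasing in $L$ and $\Gamma$, and it does not depend on $d$, $n$ or $R$.

**Proposition C.2.** *Let $(\tau,b)$ be admissible, let $Q_{s,\Gamma}\succ0$ on $\mathcal T/\mathcal R$, and let $n_K\ge2(d-3)$. Suppose that*

$$\frac{\tau\varepsilon Rc^2}{2}\ge\Gamma,\qquad\Gamma':=\frac{\tau\varepsilon R(1-c^2)}{2(d-3)}>2\|B\|+\frac{\|B\|^2}{\kappa}.\tag{11}$$

*Then, for a suitable choice of the $\xi_i$, the critical point of Lemma C.1 satisfies the hypotheses of Lemma A.2.*

*Proof.* Among the $\xi_i$, use each of $\pm e_4,\dots,\pm e_d$ exactly $\lfloor n_K/(2(d-3))\rfloor$ times. This accounts for at least $n_K/2$ apex samples. Choose the remaining $\xi_i$ arbitrarily.

**Step 1: a lower bound on the Hessian.** Every entry of $y_K$ is at least $\varepsilon$, so $\operatorname{Var}_{y_K}(\zeta)\ge\varepsilon\|P_0(\zeta_l)_{l\in[m]}\|^2$. Also, $P_0$ annihilates $(w_l^\top z)_{l\in[m]}$ for every $z$. When we sum over the pairs $\pm e_\nu$, the cross terms cancel. So the apex samples contribute at least

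$$\frac{\tau\varepsilon n_K}{2}\Big(c^2\mathcal P_3+\frac{1-c^2}{d-3}\sum_{\nu\ge4}\mathcal P_\nu\Big)$$

to (4). By the law of total variance, the variance terms of a batch contribute at least $\tau(1-p_*)\mathcal V$. The form $\mathcal V$ involves only the first three coordinates, and $\Omega$ is a sum of forms $\Omega_\nu$ in the individual coordinates. Since $\tau=s/(\rho a)$, we obtain

$$\mathcal H\ge\sum_{\text{batches}}\Big[Q_{s,\Gamma}+\sum_{\nu\ge4}(\Omega_\nu+\Gamma'\mathcal P_\nu)\Big],\tag{12}$$

where $Q_{s,\Gamma}$ is evaluated on the first three coordinates.

**Step 2: the coordinates $\nu\ge4$.** Let $x,z\in\mathbb R^m$ collect coordinate $\nu$ of the base variables, and put $u=\|P_0(x-\beta z)\|$. In this coordinate, $\mathcal N\ge u^2$ and $\beta\|P_0z\|\le\|P_0x\|+u$. Therefore

$$\begin{aligned}\Omega_\nu+\Gamma'\mathcal P_\nu&\ge\frac{\kappa u^2-2\|B\|\,\|P_0x\|\,(\|P_0x\|+u)}{\beta}+\Gamma'\|P_0x\|^2\\&\ge\Big(\Gamma'-2\|B\|-\frac{\|B\|^2}{\kappa}\Big)\|P_0x\|^2 .\end{aligned}$$

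Together with (11) and (12), this proves $\mathcal H\succeq0$.

If the left side vanishes, then $P_0x=0$, and (10) gives $\mathcal N=0$ in this coordinate. The first condition says that $x_l=Aw_l$ on the base, for a linear functional $A$ on $\mathbb R^3$. By the two properties of $\mathcal N$, the same $A$ gives coordinate $\nu$ of $x_K$ and of every $z_j$.

**Step 3: the kernel.** Let $\mathcal M$ consist of all points obtained by changing the $\xi_i$ and applying an orthogonal map of $\mathbb R^d$. All of them are critical. The set $\mathcal M$ is a smooth submanifold, because it is the injective linear image of the compact manifold of orthonormal $3$-frames together with $n_K$ unit vectors orthogonal to the frame.

Suppose that $\mathcal H(\Delta)=0$. By Step 2 and $Q_{s,\Gamma}\succ0$, the direction $\Delta$ acts on the classifiers and each batch as an infinitesimal rotation of $\mathbb R^d$. One rotation serves for all batches, because the classifiers span $\mathbb R^3$. Subtracting it leaves a null direction that moves only apex features.

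For these features, (4) forces $W^\top z_i\in\mathbb R\mathbf 1$. The differences $w_k-w_l$ span $\mathbb R^3$, so $z_i\perp\mathbb R^3$. Thus the remaining direction only changes the $\xi_i$, and $\Delta$ is tangent to $\mathcal M$. ∎

### C.3 Positive Curvature in Three Dimensions

For $1\le k\le m/2$, define a quadratic form in three real variables:

$$\begin{aligned}F_k^L(\varphi,\psi,\chi)={}&L\,\mathbb E\big[(\psi-\varphi\cos k\theta)^2\sin^2\theta\big]+L\operatorname{Var}(\chi\cos\theta-\varphi\sin\theta\sin k\theta)\\&-2\varphi\psi\,\mathbb E[\cos\theta\,(1-\cos k\theta)]-2\varphi\chi\,\mathbb E[\sin\theta\sin k\theta]\\&-1_{k=1}(1-\hat q)\,\varphi(\psi-\chi).\end{aligned}\tag{13}$$

**Lemma C.3.** *If $\kappa>0$, $L>0$ and every $F_k^L$ is positive definite, then $Q_{L,\Gamma}\succ0$ on $\mathcal T/\mathcal R$ for all large $\Gamma$.*

*Proof.* By Lemma A.1, it suffices to prove that $Q_{L,0}$ is positive definite on $\{\mathcal P_3=0\}$ modulo $\mathcal R$.

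On this subspace, rotations about the first two axes let us assume that $e_3^\top x_l$ is constant over the base. By tangency, the projections of $x_l$ and $z_j$ on the first two coordinates then have the form

$$\rho(\varphi_lv_l^\perp+rv_l)\qquad\text{and}\qquad a(\psi_jv_j^\perp+\chi_jv_j),$$

with $r$ independent of $l$. A rotation about the third axis makes $\sum_l\varphi_l=0$. Since $B$ annihilates $\mathbf 1$ and $(v_l)_l$, we obtain

$$Q_{L,0}=(1-p_*)\rho a\,F+\frac\kappa\beta\,\mathcal N,\tag{14}$$

where

$$\begin{aligned}F={}&L\sum_j\operatorname{Var}_{l\sim q_{l-j}}\big[(\psi_j-\varphi_l)\sin\theta_{l-j}+(\chi_j+r)\cos\theta_{l-j}\big]\\&+2\sum_{j,l}B_{jl}\,\varphi_l\,(\psi_j\cos\theta_{l-j}-\chi_j\sin\theta_{l-j}).\end{aligned}$$

The form $F$ is invariant under cyclic shifts, so its Hermitian extension splits over Fourier modes. The variable $r$ belongs to mode $0$, and the modes $k$ and $-k$ are conjugate.

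For $1\le k\le m/2$, substitute $(\varphi_j,\psi_j,\chi_j)=(\varphi,\psi,\mathrm i\chi)e^{\mathrm ik\theta_j}$. With $\theta=\theta_{l-j}$, the expression inside the variance becomes

$$e^{\mathrm ik\theta_j}\big[(\psi-\varphi\cos k\theta)\sin\theta+\mathrm i(\chi\cos\theta-\varphi\sin\theta\sin k\theta)\big].$$

Its two summands are odd and even in $\theta$, so they are uncorrelated. Moreover,

$$\sum_lB_{jl}\cos\theta_{l-j}\cos k\theta_{l-j}=-\mathbb E[\cos\theta\,(1-\cos k\theta)]-1_{k=1}\frac{1-\hat q}2,$$

$$\sum_lB_{jl}\sin\theta_{l-j}\sin k\theta_{l-j}=\mathbb E[\sin\theta\sin k\theta]-1_{k=1}\frac{1-\hat q}2 .$$

Hence mode $k$ contributes $m$ times the Hermitian extension of $F_k^L$. Mode $0$ contributes
$$mL\big[\bar\psi^2\,\mathbb E\sin^2\theta+(\bar\chi+r)^2\operatorname{Var}(\cos\theta)\big].$$

It follows that $F\ge0$, with equality only if $\varphi_j=\psi_j=0$ and $\chi_j=-r$ for all $j$. If also $\mathcal N=0$, then $\rho r=\beta a\chi_j=-\rho r$, so $r=0$. Tangency now gives $x_1=\dots=x_m=0$, and $\mathcal N=0$ forces the remaining variables to vanish. ∎

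### C.4 Choice of Parameters

In both cases we find an admissible $(\tau,b)$ that gives the prescribed $\alpha$ and satisfies the hypotheses of Proposition C.2. Lemma A.2 then gives local minimality and the statement about gradient flow. In both cases $\tau>\gamma>\tau_c$. Since $\operatorname{rank}W=3<K-1$, Theorem 3.1 shows that the point is not a global minimizer.

**Case 1.** Fix $K$, let $b\in[1/8,1/4]$, and let $\tau\to\infty$. All limits below are uniform in $b$.

Put $\eta=1-q_0$, so that $\eta\sim2e^{-s(1-\cos\omega)}$. Then $q_{\pm1}/\eta\to1/2$, and $q_l/\eta\to0$ for $l\ne0,\pm1$. Since $b\beta/a^2<0.28<\cos(2\pi/5)\le\cos\omega$, we have

$$p_*\le e^{-s(1-b\beta/a^2)}=o(\eta).$$

Thus (7) gives

$$\frac\kappa\eta\to\frac{1-\cos\omega}{1+Kt},\qquad\frac\varepsilon\eta\to\frac{t(1-\cos\omega)}{1+Kt},\qquad\frac\gamma s\to1-\cos\omega,\qquad c\to\frac{a^2(1-\cos\omega)}\beta\in(0,1).\tag{15}$$

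In particular, $(\tau,b)$ is admissible for large $\tau$. The ratio $s/\tau=a^2\beta$ exceeds $0.992$ at $b=1/8$ and is below $0.967$ at $b=1/4$. By the intermediate value theorem, for large $\tau$ every $\gamma$ in the stated range arises from some $b\in[1/8,1/4]$.

For fixed $L$, the form $F_k^L/\eta$ converges to

$$\begin{aligned}&L\sin^2\omega\,(\psi-\varphi\cos k\omega)^2+L\big(\chi(1-\cos\omega)+\varphi\sin\omega\sin k\omega\big)^2\\&\quad-2\varphi\psi\cos\omega\,(1-\cos k\omega)-2\varphi\chi\sin\omega\sin k\omega-1_{k=1}(1-\cos\omega)\,\varphi(\psi-\chi).\end{aligned}$$

On the line where both squares vanish, this limit equals

$$(2-1_{k=1})(1-\cos k\omega)(1+\cos\omega+\cos k\omega)\,\varphi^2 .$$

The coefficient is positive because $\cos\omega>0$. By Lemma A.1, we can fix $L=L(K)$ so that all the limit forms are positive definite.

The forms $\mathcal V/\eta$ and $\Omega/\eta$ also converge, on the space $\mathcal T$, which does not depend on $\tau$. Divide (14) by $\eta$ and pass to the limit. The coefficient of $\mathcal N$ and both coefficients in mode $0$ have positive limits, so the proof of Lemma C.3 applies to the limit forms. Hence $\lim Q_{L,\Gamma_0\eta}/\eta\succ0$ on $\mathcal T/\mathcal R$ for some $\Gamma_0$.

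The limit forms and the spaces $\mathcal T,\mathcal R$ depend continuously on $b$. By compactness, one $\Gamma_0=\Gamma_0(K)$ works for all $b\in[1/8,1/4]$. For large $\tau$ we conclude that

$$Q_{s,\Gamma_0\eta}\succeq Q_{L,\Gamma_0\eta}\succ0 .$$

The eigenvalues of $B$ are $0$ and the numbers $\mathbb E[\cos k\theta-\cos\theta]$ for $k\ne0$, so $\|B\|\le2\eta$. By (15), both right sides in (11), with $\Gamma=\Gamma_0\eta$, are at most a constant times $\eta$. Both left sides are at least a positive constant times $\eta\tau R/d$. These constants depend only on $K$, so (11) holds when $\tau R\ge C_Kd$.

It remains to bound the loss. A sample of base class $j$ with logits $\zeta$ has loss at least
$$\zeta_j-y_j^\top\zeta=\varepsilon(ms+s-\tau b\beta^2)\ge\varepsilon ms .$$
An apex sample has loss $E_\alpha=m\varepsilon\gamma+\log(1+me^{-\gamma})\sim m\varepsilon\gamma$. For balanced classes, therefore,

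$$\liminf_{\tau\to\infty}\frac f{E_\alpha}\ge\frac1K\Big(\frac m{1-\cos\omega}+1\Big).$$

This gives the stated factor after enlarging $C_K$.

**Case 2.** Let $m=9$ and $\tau=5$. Every expectation is now a nine-term sum. Evaluating (7) gives the following rounded values.

| $b$ | $s$ | $1-\hat q$ | $p_*$ | $\kappa$ | $\alpha$ |
|---|---|---|---|---|---|
| 0.13 | 4.9569 | 0.1061 | 0.00813 | 0.0140 | 0.099 |
| 0.14 | 4.9498 | 0.1062 | 0.00862 | 0.0116 | 0.102 |

So $\alpha=0.1$ for some $b\in(0.13,0.14)$. The quantities $s$, $\hat q$ and $p_*$ are monotone in $b$. At this $b$ we therefore have $|s-4.95|<0.007$, $1-\hat q>0.105$ and $p_*<0.009$, which gives $\kappa>0$. Also $\gamma=\log91<5$. Thus $(\tau,b)$ is admissible.

Let $M$ be the symmetric matrix of $F_k^s$. Its entry $M_{\psi\chi}$ is identically zero. At $s=4.95$ we have $M_{\psi\psi}=0.872$ and $M_{\chi\chi}=0.124$ to three decimals, and the other entries are as follows.

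| $k$ | $M_{\varphi\varphi}$ | $M_{\varphi\psi}$ | $M_{\varphi\chi}$ |
|---|---|---|---|
| 1 | 0.718 | −0.730 | 0.049 |
| 2 | 0.574 | −0.287 | −0.074 |
| 3 | 0.687 | −0.007 | −0.121 |
| 4 | 0.847 | 0.092 | −0.060 |

For $|s-4.95|<0.007$ we have $\operatorname{Var}(\cos\theta)<0.026$ and $\mathbb E\sin^2\theta<0.18$. Since $\frac{d}{ds}\mathbb EX=\operatorname{Cov}(X,\cos\theta)$, these bounds and Cauchy–Schwarz show that each entry of $M$ has derivative less than $1$ in absolute value. The true entries therefore lie within $0.01$ of those displayed.

With these errors, the Schur complement
$$M_{\varphi\varphi}-\frac{M_{\varphi\psi}^2}{M_{\psi\psi}}-\frac{M_{\varphi\chi}^2}{M_{\chi\chi}}$$
exceeds $0.04$ for $k=1$ and exceeds $0.3$ for $k=2,3,4$. So every $F_k^s$ is positive definite.

Lemma C.3 now gives an absolute constant $\Gamma$ with $Q_{s,\Gamma}\succ0$. All quantities in (11) other than $R$ and $d$ are fixed, so (11) holds for $R\ge Cd$. ∎

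## D Proof of Theorem 3.3

Throughout, $d>K$ and $(W,H)$ is a critical point with $\mathcal H\succeq0$. We must show that it is a global minimizer under (5).

### D.1 Active and Fitted Samples

Call sample $i$ *active* if $\lambda_i>0$, and *fitted* if $g_i=0$.

**Lemma D.1.** *Every sample is either active or fitted, and all samples of a class have the same type.*

*Proof.* If $\lambda_i\ne0$, then $h_i\in\operatorname{range}W$ by (3). Move only $h_i$, along a unit vector orthogonal to $\operatorname{range}W$. Then $\mathcal H=\lambda_i$, so $\lambda_i>0$.

Suppose that $\lambda_i=0$ and $g_i\ne0$. Then $Wg_i=0$, so $\operatorname{rank}W\le K-1\le d-2$. Choose a unit vector $a$ orthogonal to $\operatorname{range}W$ and to $h_i$. Take $\Delta_W=ag_i^\top$ and $z_i=-Ma$, and keep the other features fixed. Then $\mathcal H$ equals a constant minus $2M\|g_i\|^2$, which is negative for large $M$. This is a contradiction.

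By (3) and convexity, an active feature minimizes its own loss over the unit ball. If its class contained a fitted sample, this minimum would be $E_\alpha$. The active sample would then have $g_i=0$, contradicting $\lambda_i>0$. ∎

If every sample is fitted, the point is a global minimizer. We may therefore assume that $\Lambda>0$. From now on, sums over $i$ range over active samples unless stated otherwise.

### D.2 Characterization of Global Optimality

Define

$$S=\operatorname{diag}(\mu)-\sum_i\frac{g_ig_i^\top}{\lambda_i},\qquad T=S-\frac{\mu\mu^\top}\Lambda .$$

Let $P$ be the orthogonal projector onto $\{u\in\mathbb R^K:Wu=0,\ \mathbf 1^\top u=0\}$. By (3), $SW^\top=0$. Also $S\mathbf 1=\mu$, and hence $W\mu=0$. It follows that $TW^\top=0$ and $T\mathbf 1=0$, that is, $T=PTP$.

For every $W'\in\mathcal{OB}(d,K)$ we have

$$\operatorname{tr}(W'SW'^\top)=\sum_i\Big(\lambda_i-\frac{\|W'g_i\|^2}{\lambda_i}\Big).\tag{16}$$

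**Lemma D.2.** *If $S\succeq0$, then $(W,H)$ is a global minimizer.*

*Proof.* Let $(W',H')$ be feasible. Convexity of $\mathcal L$, the inequality $2h_i'^\top W'g_i\ge-\lambda_i-\|W'g_i\|^2/\lambda_i$, and (16) give

$$\frac N\tau\big(f(W',H')-f(W,H)\big)\ge\sum_i\big(h_i'^\top W'g_i+\lambda_i\big)\ge\frac12\operatorname{tr}(W'SW'^\top)\ge0.\qquad∎$$

Now take a unit vector $a\perp\operatorname{range}W$ and any $u\in\mathbb R^K$. In (4), set $\Delta_W=au^\top$, with $z_i=-(g_i^\top u/\lambda_i)a$ on active samples and $z_i=0$ on fitted samples. This gives

$$u^\top Su+\tau\sum_{i\text{ fitted}}(a^\top h_i)^2\operatorname{Var}_{y_{k(i)}}(u)\ge0.\tag{17}$$

Let $\sigma$ be the largest distance of a fitted feature from $\operatorname{range}W$, with $\sigma=0$ if no sample is fitted. If $\sigma=0$, then (17) gives $S\succeq0$, and we are done.

This covers the case $\tau\le\gamma/2$. Indeed, no sample is fitted when $\alpha=0$. When $\alpha>0$, a fitted feature at distance $\sigma$ has logit gap $\gamma\le2\tau\sqrt{1-\sigma^2}$, which forces $\sigma=0$.

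### D.3 Negative Curvature in the Presence of Fitted Samples

Assume from now on that $\sigma>0$, so that $\alpha>0$. Put $\delta=\gamma/\tau$. For an active sample $i$ of class $j$, define

$$\eta_i=-g_{ij},\qquad D_i=\frac1\tau\,g_i^\top(\log p_i-\log y_j)\ge0 .$$

By (3), $\tau\lambda_i=-g_i^\top\log p_i$. Since $\log y_j\in\gamma e_j+\mathbb R\mathbf 1$, we obtain

$$\delta\eta_i=\lambda_i+D_i.\tag{18}$$

For a fitted class $k$, the vector $e_k$ lies in $\operatorname{range}(W^\top)+\mathbb R\mathbf 1$. Hence $Pe_k=0$ and $Te_k=0$.

**Lemma D.3.** *An active sample $i$ of class $j$ satisfies $\tau D_i\ge\varepsilon\gamma^2P_{jj}/(1+\gamma)$.*

*Proof.* We may assume that $P_{jj}>0$. Let $t=\log p_i-\log y_j$ and $u=Pe_j$. Then $\|u\|^2=P_{jj}$ and $|u_l|\le1$. Since $P\log p_i=0$, we have $u^\top t=-\gamma P_{jj}$. Thus $A:=\sum_l|u_lt_l|\ge\gamma P_{jj}$. Moreover,

$$\tau D_i=\sum_ly_{jl}\,t_l(e^{t_l}-1)\ge\varepsilon\sum_l\frac{t_l^2}{1+|t_l|}.$$

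By Cauchy–Schwarz,

$$A^2\le\frac{\tau D_i}\varepsilon\sum_lu_l^2(1+|t_l|)\le\frac{\tau D_i}\varepsilon\,(P_{jj}+A).$$

The claim follows because $A^2/(P_{jj}+A)$ is increasing in $A$. ∎

**Lemma D.4.** *We have $\operatorname{tr}T\le-2\sigma^2\delta^{-2}\sum_iD_i$.*

*Proof.* Take a fitted feature at distance $\sigma$ from $\operatorname{range}W$, and let $k$ be its class. Let $h$ be its projection onto $\operatorname{range}W$. Then $c:=\|h\|=\sqrt{1-\sigma^2}$, and $W^\top h=\delta e_k+s\mathbf 1$ for some scalar $s$. In particular $c>0$.

**Case 1: $\delta\le1$.** From $W\mu=0$ we get $\delta\mu_k+s\Lambda=0$. Therefore

$$\Lambda-\mu_k=\frac{\Lambda\,w_k^\top h}\delta\le\frac\Lambda{\delta^2}.$$

We have $T_{kk}=0$, and no active sample belongs to class $k$. Hence (18) gives

$$\operatorname{tr}T\le\sum_{l\ne k}S_{ll}\le\Lambda-\mu_k-\sum_i\frac{\eta_i^2}{\lambda_i}\le\frac1{\delta^2}\sum_i\Big(\lambda_i-\frac{(\lambda_i+D_i)^2}{\lambda_i}\Big)\le-\frac2{\delta^2}\sum_iD_i .$$

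This suffices because $\sigma\le1$.

**Case 2: $\delta>1$.** Fix an active class $j$, and let $W'$ be $W$ with columns $j$ and $k$ exchanged. For an active sample outside class $j$, the target probabilities of $j$ and $k$ are equal. Thus

$$\|W'g_i\|\ge-h_i^\top W'g_i=\lambda_i+(p_{ij}-p_{ik})(w_j-w_k)^\top h_i\ge\lambda_i,$$

because softmax preserves the order of the logits. For a sample of class $j$,

$$c\,\|W'g_i\|\ge-h^\top W'g_i=\delta\eta_i=\lambda_i+D_i .$$

We have $W'=W-(w_j-w_k)(e_j-e_k)^\top$, together with $SW^\top=0$, $S\succeq T$ and $Te_k=0$. Combining these facts with (16) gives

$$\|w_j-w_k\|^2\,T_{jj}\le\operatorname{tr}(W'SW'^\top)\le-\frac2{c^2}\sum_{i:\,k(i)=j}D_i .$$

Since $\|w_j-w_k\|^2\le4$ and $4c^2\sigma^2\le1$, it follows that $T_{jj}\le-2\sigma^2\sum_{i:\,k(i)=j}D_i$. Sum over the active classes and use $\delta>1$. The fitted classes contribute zero to the trace. ∎

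*Proof of Theorem 3.3.* It remains to treat $\sigma>0$ under the second condition in (5). If $P=0$, then $T=0$ and $S\succeq0$, so Lemma D.2 applies. We suppose that $P\ne0$ and derive a contradiction.

The kernel of $W$ contains the range of $P$. It also contains $\mu$, which is not orthogonal to $\mathbf 1$. So $\operatorname{rank}W\le K-2$. Fewer than $N$ samples are fitted. Averaging over an orthonormal basis of $(\operatorname{range}W)^\perp$, we find a unit vector $a\perp\operatorname{range}W$ with

$$\sum_{i\text{ fitted}}(a^\top h_i)^2<\frac{N\sigma^2}{d-K+2}.$$

For $u\in\operatorname{range}P$, apply (17) to $u-(\mu^\top u/\Lambda)\mathbf 1$. The first term becomes $u^\top Tu$. Each variance equals $\varepsilon\|u\|^2$, because $u$ sums to zero and vanishes on the fitted classes. Summing over an orthonormal basis of $\operatorname{range}P$ gives

$$\operatorname{tr}T>-\tau\varepsilon\sigma^2\,\frac{N}{d-K+2}\,\operatorname{tr}P .$$

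On the other hand, every class $j$ with $P_{jj}>0$ is active. Lemmas D.3 and D.4 therefore give

$$\operatorname{tr}T\le-\tau\varepsilon\sigma^2\,\frac{2n_{\min}}{1+\gamma}\,\operatorname{tr}P .$$

Together these imply $(1+\gamma)N/n_{\min}>2(d-K+2)$, which contradicts (5). ∎
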